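# On Cumulative Slicing Estimation for Discrete Covariates: Optimal Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** With discrete covariates, inverse regression is generally biased and the index space is not point identified. We study how accurately this space can still be estimated when $s$ of the $p$ covariates are active. Suppose that the covariates are independent and bounded, the link is Lipschitz, no coefficient dominates, and the usual coverage condition holds. A corrected cumulative slicing estimate, computable in polynomial time, then has error of order $\{s\log(ep/s)/n\}^{1/2}+1/D$, where $D$ is a least common denominator of the coefficients. For a single index and identically distributed lattice-valued covariates, this rate is minimax optimal when $s^{1/2}\le D\le e^{cs}$. We next let $\log n$ be proportional to $s$. For a single index, a locally increasing link and identically distributed finite-valued covariates, an entropy formula gives the exact exponent of the optimal error at all but a vanishing fraction of directions. For symmetric binary covariates there are four phases. Up to factors $e^{o(s)}$, the error is $n^{-1/2}$ until $n=4^s$, then $(2^sn)^{-1/3}$, then follows an explicit curve, and finally stays at $3^{-s}$.

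*Key words and phrases:* Cumulative slicing estimation, discrete covariates, Littlewood–Offord problem, minimax rate, partial identification, phase transition.

## 1. Introduction

### 1.1. Background

Sufficient dimension reduction looks for a matrix $\mathbf B\in\mathbb R^{p\times d}$ such that the response $Y$ depends on $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ only through $\mathbf B^{\mathrm T}\mathbf x$. That is,

$$\mathrm{pr}(Y\le y\mid\mathbf x)=G_y(\mathbf B^{\mathrm T}\mathbf x)\tag{1.1}$$

for an unknown link $G$. Sliced inverse regression (Li (1991)) is the classical tool. The cumulative slicing estimation (CUME) of Zhu, Zhu and Feng (2010) avoids choosing slices by working with

$$\mathbf m(y)=\mathrm{cov}\{\mathbf x,I(Y\le y)\},\qquad \mathbf\Lambda=E\{\mathbf m(Y)\mathbf m(Y)^{\mathrm T}\}.$$

Wang, Yu and Zhu (2021) located the phase transition of CUME at $p=o(n)$, and showed that thresholding allows $\log p=o(n)$ under sparsity. Their estimates target $\mathrm{span}(\mathbf B)$ when the linearity condition holds. They pointed out that categorical covariates violate this condition, and left its removal in ultrahigh dimension open. Genotypes and indicator variables make this a common case.

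### 1.2. Disadvantages of CUME with discrete covariates

The first difficulty is a bias that does not decrease with $n$.

**Example 1.** Let the covariates be independent, identically distributed, bounded and standardized, with a nonzero third moment. Let $Y=I(\boldsymbol\beta^{\mathrm T}\mathbf x+\varepsilon>1)$, where $\varepsilon$ is standard normal. Draw $\boldsymbol\beta$ uniformly from the unit vectors supported on $s$ given coordinates. With probability tending to one as $s\to\infty$, the angle between $\boldsymbol\beta$ and the principal eigenvector of $\mathbf\Lambda$ has exact order $s^{-1/2}$.

The second difficulty affects every method. If $\mathbf x$ takes finitely many values, almost every single index separates them, so (1.1) says nothing until the link is restricted. Even a Lipschitz and increasing link can absorb a small change in $\boldsymbol\beta$.

For this reason, the theory of index models usually assumes a continuous covariate (Ichimura (1993)). Work on discrete designs has described the failure of identification and the identified set; see Bierens and Hartog (1988), Horowitz (2009) and Komarova (2013). To our knowledge, the optimal estimation error has not been determined.

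### 1.3. Contributions to the literature

We give three results for independent covariates. The assumptions are stated in Section 2.

1. An iterated correction of CUME has error $O[\{s\log(ep/s)/n\}^{1/2}+1/D(\mathbf B)]$ for any fixed $d$, provided the rows of $\mathbf B$ are small (Theorem 1). The quantity $D(\mathbf B)$ measures the arithmetic structure of the coefficients, and is exponentially large in $s$ for most $\mathbf B$. The first term is the optimal rate under normal covariates (Lin et al. (2021)).
2. For $d=1$ and identically distributed lattice-valued covariates, neither term can be improved when $s^{1/2}\le D\le e^{cs}$ (Theorem 2).
3. For $d=1$, a locally increasing link, identically distributed finite-valued covariates and $\log n\asymp s$, we find the exact exponent of the optimal error at most directions (Theorem 3). Root-$n$ behavior ends at a sample size set by the Shannon entropy of a covariate. The final error is set by the number of differences between its levels.

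The closest high-dimensional results are those of Ai et al. (2014) and Goldstein and Wei (2019). They bound the error of linear estimates under independent non-normal covariates, with a bias term of the kind seen in Example 1. Hall and Li (1993) explain why such a bias is small. Recent methods for non-normal designs use a score function (Tian (2026)) or log-concavity (Diakonikolas, Kane and Ma (2026)), and so exclude discrete laws. Chandrasekaran et al. (2024) allow discrete laws, but control prediction error.

Several ingredients are borrowed.

- Subtracting $E(\mathbf x\mid\mathbf B^{\mathrm T}\mathbf x)$ follows Li and Dong (2009) and Ma and Zhu (2012). Density weighting follows Powell, Stock and Stoker (1989).
- $D(\mathbf B)$ is a variant of the least common denominators of Rudelson and Vershynin (2009), Vershynin (2014) and Livshyts, Tikhomirov and Vershynin (2021). Klartag and Sodin (2012) use related conditions for normal approximation.
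- The use of discordant pairs goes back to Han (1987). Counting near ties by first and second moments comes from number partitioning (Karmarkar et al. (1986)).

Section 2 states the results, Section 3 evaluates the exponent, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Main Results

### 2.1. Definitions and notation

We observe $n$ independent copies of $(\mathbf x,Y)$ from (1.1). The matrix $\mathbf B$ has orthonormal columns and at most $s$ nonzero rows, where $s=p$ is allowed. Both $d$ and $s$ are known, and $d$ is fixed. When $d=1$, we write $\boldsymbol\beta$ for $\mathbf B$.

Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\kappa(\mathbf B)$ the largest norm of a row of $\mathbf B$. For orthonormal bases, the loss is

$$\ell(\mathbf A,\mathbf B)=\|\mathbf A\mathbf A^{\mathrm T}-\mathbf B\mathbf B^{\mathrm T}\|=\|(\mathbf I-\mathbf A\mathbf A^{\mathrm T})\mathbf B\|.$$

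Put $q=s\log(ep/s)$ and $\varepsilon_n=(q/n)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change between appearances. We assume the following.

**(A1)** The $X_j$ are independent, with mean zero, variance one and $|X_j|\le M$.

**(A2)** Every $G_y:\mathbb R^d\to[0,1]$ is $L$-Lipschitz.

**(A3)** The $d$th largest eigenvalue of $\mathbf\Lambda$ is at least $1/L$.

Condition (A3) is the eigenvalue bound of Wang, Yu and Zhu (2021), except that $\mathbf\Lambda$ may now have rank above $d$. Theorem 3 also uses:

**(A4)** $d=1$, and $\mathrm{pr}(Y>0\mid\boldsymbol\beta^{\mathrm T}\mathbf x=z)=1-G_0(z)$ has slope at least $1/L$ on $[-1,1]$.

Call $Y=h(\boldsymbol\beta^{\mathrm T}\mathbf x)+\varepsilon$ a *regular model* if $\varepsilon$ is an independent standard normal variable, $h$ has slopes in $[1/2,2]$, and $|h(0)|\le2$. We take $L$ large enough, depending on $M$, that regular models satisfy (A2)–(A4); see Section S4. All lower bounds use only regular models.

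Let $\psi_j$ be the characteristic function of $X_j$. Define

$$\Psi(\boldsymbol\theta)=\Big[\sum_{j=1}^p\{1-|\psi_j(\theta_j)|^2\}\Big]^{1/2},$$

$$D(\mathbf B)=\inf\{|\boldsymbol\omega|:\ \boldsymbol\omega\in\mathbb R^d,\ |\boldsymbol\omega|\ge10d,\ \Psi(\mathbf B\boldsymbol\omega)^2<10d\log|\boldsymbol\omega|\}.$$

For symmetric binary covariates, $\Psi(\boldsymbol\theta)^2=\sum_j\sin^2\theta_j$. Thus $D(\boldsymbol\beta)$ is the smallest nontrivial dilation that brings $\boldsymbol\beta$ close to the lattice $\pi\mathbb Z^p$. In general,

$$\{M\kappa(\mathbf B)\}^{-1}\le D(\mathbf B)\le\max(10d,e^{s}).\tag{2.1}$$

### 2.2. Corrected estimate for the CUME method

Let $K$ be an even Schwartz function on $\mathbb R^d$ whose Fourier transform takes values in $[0,1]$, equals one on the unit ball, and vanishes outside the ball of radius two. Put $K_\Omega(\mathbf t)=\Omega^dK(\Omega\mathbf t)$, and let $\phi$ be the $N(\mathbf 0,\mathbf I_d)$ density.

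The procedure uses constants $r_0$ and $C_1$, and a weight function $w$ that approximates $1/\phi$. These depend only on $(d,L,M)$ and are chosen in Section S3.

Reserve a quarter of the sample, and let $\lambda$ be the empirical law of its responses. Given a curve $\widehat{\mathbf m}(y)$, a *CUME step* keeps the $s$ coordinates with the largest $L^2(\lambda)$ norms. It returns the $d$ principal eigenvectors of $\int\widehat{\mathbf m}\widehat{\mathbf m}^{\mathrm T}d\lambda$ restricted to those coordinates.

**Initial estimate.** Obtain $\mathbf A_0$ by a CUME step from the average of $\mathbf x_iI(Y_i\le y)$ over a second quarter of the sample.

**Correction.** At stage $k\ge0$, put $r_k=2^{-k}r_0$, $\Omega=r_k^{-1/d}$, $\mathbf A=\mathbf A_k$, $\mathbf Q=\mathbf I-\mathbf A\mathbf A^{\mathrm T}$ and $\mathbf t_i=\mathbf A^{\mathrm T}\mathbf x_i$. Take two fresh blocks of size $m=\lceil C_1q/r_k^2\rceil$. From the first block, compute

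$$\widehat f(\mathbf t)=m^{-1}\sum_jK_\Omega(\mathbf t-\mathbf t_j),\qquad \widehat{\mathbf g}(\mathbf t)=m^{-1}\sum_jK_\Omega(\mathbf t-\mathbf t_j)\mathbf Q\mathbf x_j.$$

From the second, compute

$$\widehat{\mathbf m}_{\mathbf A}(y)=m^{-1}\sum_iI(Y_i\le y)\big[\mathbf A\mathbf t_i+w(\mathbf t_i)\{\widehat f(\mathbf t_i)\mathbf Q\mathbf x_i-\widehat{\mathbf g}(\mathbf t_i)\}\big].\tag{2.2}$$

Apply a CUME step to (2.2). Accept its output as $\mathbf A_{k+1}$ if its loss relative to $\mathbf A_k$ is at most $2r_k$. Otherwise, set $\mathbf A_{k+1}=\mathbf A_k$. Stop when too few observations remain, and call the last basis $\widehat{\mathbf B}$.

In effect, (2.2) replaces $\mathbf Q\mathbf x$ by its residual from a regression on the current indices. The link is never estimated, and $D(\mathbf B)$ need not be known.

**Theorem 1.** *Assume (A1)–(A3). There are constants $\kappa_0$ and $C$, depending only on $(d,L,M)$, such that if $\kappa(\mathbf B)\le\kappa_0$, then with probability at least $1-Cse^{-s}$,*

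$$\ell(\widehat{\mathbf B},\mathbf B)\le C\{\varepsilon_n+1/D(\mathbf B)\}.$$

**Theorem 2.** *Let $d=1$, and let the covariates satisfy (A1) with a common law supported on an arithmetic progression. There is $c>0$ such that the following holds whenever $s$ is large, $\varepsilon_n\le1$ and $s^{1/2}\le D\le e^{cs}$. For every estimate $\widehat{\boldsymbol\beta}$, some regular model with an $s$-sparse $\boldsymbol\beta$, $\kappa(\boldsymbol\beta)\le\kappa_0$ and $D(\boldsymbol\beta)\ge D$ satisfies*

$$\mathrm{pr}\{\ell(\widehat{\boldsymbol\beta},\boldsymbol\beta)\ge c(\varepsilon_n+1/D)\}\ge1/3.$$

To describe typical directions, fix a support of size $s$, unknown to the statistician. Let $\sigma$ be the uniform law on its unit sphere. Define the *success set* $\mathcal S(\widehat{\boldsymbol\beta},r)$ as the set of $\boldsymbol\beta$ on this sphere at which $\mathrm{pr}\{\ell(\widehat{\boldsymbol\beta},\boldsymbol\beta)\le r\}\ge2/3$ for every link satisfying (A2)–(A4).

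**Corollary 1.** *Assume (A1), and let $s\to\infty$. For a small constant $c>0$:*

1. *If $\log n\le cs$, then $\ell(\widehat{\mathbf B},\mathbf B)=O_p(\varepsilon_n)$ uniformly over links satisfying (A2)–(A3), for all $\mathbf B$ on the support outside a set of vanishing Haar measure.*
2. *If $d=1$ and $n\ge4s$, then $\sigma[\mathcal S\{\widehat{\boldsymbol\beta},c(s/n)^{1/2}\}]\to0$ for every estimate.*

### 2.3. Optimal error when $\log n$ is proportional to $s$

In sparse models $s$ is often comparable with $\log n$, and Corollary 1 need not apply. Let the covariates have a common law $\mu$ with finite support $\mathcal X$. For a law $\pi$ of a pair $(X,X')\in\mathcal X^2$, let $J_\pi$ be the Kullback–Leibler divergence of the law of $X$ from $\mu$. With $H$ denoting Shannon entropy, define

$$R(a)=\max_{\pi}\ \min\Big\{H_\pi(X-X'),\ \ \frac{a-J_\pi}{2},\ \ \frac{a-J_\pi+H_\pi(X'\mid X)}{3}\Big\}.\tag{2.3}$$

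The maximum is over exchangeable laws $\pi$.

We refine $\widehat{\mathbf B}$ as follows. Let $\mathcal U$ be the set of unit vectors that are supported within the support of $\widehat{\mathbf B}$ and have loss at most $1/s$ from it. For $\mathbf b,\mathbf b'\in\mathcal U$ and $\rho>0$, form the graph of pairs $(i,j)$ with

$$|\mathbf b'^{\mathrm T}\mathbf x_i|\le\tfrac12,\quad|\mathbf b'^{\mathrm T}\mathbf x_j|\le\tfrac12,\quad\mathbf b^{\mathrm T}(\mathbf x_i-\mathbf x_j)\le0,\quad\mathbf b'^{\mathrm T}(\mathbf x_i-\mathbf x_j)\ge\rho.\tag{2.4}$$

Choose a maximum matching $\mathcal M$ by a rule that depends only on the graph. Put

$$T(\mathbf b,\mathbf b',\rho)=|\mathcal M|^{-1/2}\sum_{(i,j)\in\mathcal M}\{I(Y_i>0)-I(Y_j>0)\},$$

with $T=0$ if $\mathcal M$ is empty. Let $\widetilde{\boldsymbol\beta}$ minimize $\max_{\mathbf b',\rho}T(\mathbf b,\mathbf b',\rho)$ over $\mathbf b\in\mathcal U$. We make no claim about the cost of this search.

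**Theorem 3.** *Let $d=1$, and let the covariates satisfy (A1) with a fixed common law $\mu$ of finite support. Suppose that $s\to\infty$, $(\log n)/s\to a\in(0,\infty)$ and $s^5\log(ep)=o(n)$.*

1. *If $\tau<R(a)$, then $\sigma\{\mathcal S(\widetilde{\boldsymbol\beta},e^{-\tau s})\}\to1$.*
2. *If $\tau>R(a)$, then $\sigma\{\mathcal S(\widehat{\boldsymbol\beta},e^{-\tau s})\}\to0$ for every estimate $\widehat{\boldsymbol\beta}$.*

The formula has a direct interpretation. A change of size $r$ in $\boldsymbol\beta$ is visible only through pairs of distinct design points whose indices lie within about $r$ of each other, and about $r^{-2}$ disjoint pairs of observations are needed. Consider pairs of joint type $\pi$. The first term in (2.3) requires that such a near tie exist. The second requires enough observations of the relevant type. The third requires that enough of them have a close partner.

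Two consequences hold for every $\mu$.

- $R(a)=a/2$ if and only if $a\le2H(\mu)$. Equality forces $J_\pi=0$ and $H_\pi(X'\mid X)\ge a/2$, and the choice $\pi=\mu\otimes\mu$ gives the converse.
- $R(a)=\log|\mathcal X-\mathcal X|$ for all large $a$, because an exchangeable pair can have a uniform difference.

## 3. Numerical Illustration

This section evaluates (2.3); it reports no simulations. Let $\mu$ be uniform on $\{-1,1\}$, and measure $a$ and all entropies in bits. Write $\theta=\pi(X\ne X')$, and let $h_2$ be the binary entropy.

Then $H_\pi(X-X')=h_2(\theta)+\theta$. Also, $J_\pi\ge0$ and $H_\pi(X'\mid X)\le h_2(\theta)$, with equality in both for uniform marginals. The optimal $\theta$ lies in $[1/2,2/3]$, where the first term of (2.3) increases and the third decreases. This gives Table 1.

**Table 1.** Optimal error at most directions for symmetric binary covariates, up to factors $e^{o(s)}$.

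| Sample size | Optimal error |
|---|---|
| $n\le4^s$ | $n^{-1/2}$ |
| $4^s\le n\le2^{7s/2}\approx11.31^s$ | $(2^sn)^{-1/3}$ |
| $n=2^{\{2h_2(\theta)+3\theta\}s}$, $\ 1/2\le\theta\le2/3$ | $2^{-\{h_2(\theta)+\theta\}s}$ |
| $n\ge(9\cdot2^{2/3})^s\approx14.29^s$ | $3^{-s}$ |

For standardized Binomial$(2,1/2)$ genotypes, the root-$n$ phase ends at $n=8^s$ and the final error is $5^{-s}$. For indicators with success probability $0.1$, the corresponding values are about $1.92^s$ and $3^{-s}$.

## 4. Conclusion

Under (A1)–(A3) and with no dominant coefficient, discreteness adds at most a multiple of $1/D(\mathbf B)$ to the usual rate. For most coefficients, this term is negligible as long as $\log n\le cs$. For a single index, Theorem 3 describes the whole passage from root-$n$ estimation to the limit set by identification.

Our results assume independent, standardized covariates and known $d$ and $s$. The lower bounds and the exponent formula concern $d=1$ and Lipschitz links. Dependent covariates, smoother links, and the exponent for $d\ge2$ remain open.

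## Supplementary Material

### S1. Preliminary lemmas

Let $U_j$ be the difference of two independent copies of $X_j$. Then $\Psi(\boldsymbol\theta)^2=\frac12\sum_jE|e^{i\theta_jU_j}-1|^2$, so $\Psi$ is 1-Lipschitz. Also,

$$1-|\psi_j(\theta)|^2=E(1-\cos\theta U_j)\ge\theta^2/2\quad\text{for }|\theta|\le1/M.\tag{S.1}$$

This inequality and $\Psi(\mathbf B\boldsymbol\omega)^2\le s$ give (2.1).

Under (A1), $\mathbf v^{\mathrm T}\mathbf x$ has sub-Gaussian norm at most $C|\mathbf v|$. Let $|\mathbf a|_*$ be the supremum of $|\mathbf v^{\mathrm T}\mathbf a|$ over unit vectors with at most $2s$ nonzero entries. Suppose that $\mathbf a_1,\dots,\mathbf a_m$ are independent and identically distributed, with sub-Gaussian norm at most $\varsigma$ in all such directions. A union bound over a net of size $e^{Cq}$ gives

$$\Big\{E\Big|m^{-1}\sum_i(\mathbf a_i-E\mathbf a_i)\Big|_*^q\Big\}^{1/q}\le C\varsigma(q/m)^{1/2}.\tag{S.2}$$

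**Lemma 1.** *Let $(V_j,W_j)$ be independent centered pairs with $|V_j|\le a_j$, $|W_j|\le b_j$ and $\sum a_j^2\le C$. Put $V=\sum V_j$ and $W=\sum W_j$. For $k=0,1,2$, replacing $(V,W)$ by a centered normal pair with the same covariance changes $E(V^ke^{iW})$ by at most $C(\max_j b_j)(1+\sum_j b_j^2)^2$.*

*Proof.* The claim is trivial if $\max b_j>1/2$. Otherwise, $\chi_j=Ee^{iW_j}$ satisfies $|\chi_j|\ge7/8$, and $\prod\chi_j=e^{-\mathrm{var}(W)/2}+O(\sum b_j^3)$. Taylor expansion gives

$$\alpha_j:=E(V_je^{iW_j})/\chi_j=iE(V_jW_j)+O(a_jb_j^2),$$

$$\alpha_j':=E(V_j^2e^{iW_j})/\chi_j=EV_j^2+O(a_j^2b_j).$$

The three expectations equal $\prod\chi_j$ multiplied by $1$, by $\sum\alpha_j$, and by $\sum(\alpha'_j-\alpha_j^2)+(\sum\alpha_j)^2$, respectively. In the normal case, the multipliers are $1$, $i\,\mathrm{cov}(V,W)$ and $\mathrm{var}(V)-\mathrm{cov}(V,W)^2$. The Cauchy–Schwarz inequality bounds the differences as claimed. ∎

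**Lemma 2.** *Fix $\epsilon,\eta>0$. The following holds if $\kappa(\mathbf B)$ and $r$ are small enough and $N:=4/(\epsilon r)\le D(\mathbf B)$. Let $\mathbf A$ be any matrix with $\|\mathbf A-\mathbf B\|\le2r$. Let $\mathbf v,\mathbf v'$ have norm at most one, with $|\mathbf B^{\mathrm T}\mathbf v|\le r$ and $|\mathbf B^{\mathrm T}\mathbf v'|\le r$. Let $\Phi_0,\Phi_1,\Phi_2$ be the expectations of $\exp(i\boldsymbol\omega^{\mathrm T}\mathbf A^{\mathrm T}\mathbf x)$ multiplied by $1$, $\mathbf v^{\mathrm T}\mathbf x$ and $(\mathbf v^{\mathrm T}\mathbf x)(\mathbf v'^{\mathrm T}\mathbf x)$, respectively. Then*

$$|\Phi_k(\boldsymbol\omega)|\le C_\epsilon(1+|\boldsymbol\omega|)^{-3d}\quad\text{for }|\boldsymbol\omega|\le N,\tag{S.3}$$

$$\int_{|\boldsymbol\omega|\le N}\big\{|\Phi_0-e^{-|\boldsymbol\omega|^2/2}|+|\Phi_1|+|\Phi_2-\mathbf v^{\mathrm T}\mathbf v'e^{-|\boldsymbol\omega|^2/2}|\big\}\,d\boldsymbol\omega\le\eta.\tag{S.4}$$

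*Proof.* We have $|\psi_j|\le\exp\{-(1-|\psi_j|^2)/2\}$ and $|\psi_j'(\theta)|^2=|\mathrm{cov}(X_j,e^{i\theta X_j})|^2\le1-|\psi_j(\theta)|^2$. Expand the linear forms, and note that each resulting term omits at most two factors $\psi_j$. With $\Psi=\Psi(\mathbf A\boldsymbol\omega)$, the Cauchy–Schwarz inequality gives

$$|\Phi_k|\le(1+\Psi^2)e^{1-\Psi^2/2}\le Ce^{-2\Psi^2/5}.$$

For $10d\le|\boldsymbol\omega|\le N$, the Lipschitz property gives $\Psi\ge(10d\log|\boldsymbol\omega|)^{1/2}-8/\epsilon$. This proves (S.3).

By (S.3), the part of (S.4) outside a fixed large ball is at most $\eta/2$. Inside the ball, apply Lemma 1, using polarization for $\Phi_2$. The rows of $\mathbf A$ have norm at most $\kappa(\mathbf B)+2r$. Moreover, $\mathbf A^{\mathrm T}\mathbf A-\mathbf I$, $\mathbf A^{\mathrm T}\mathbf v$ and $\mathbf A^{\mathrm T}\mathbf v'$ are $O(r)$. Hence the integrand is uniformly small on the ball. ∎

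**Lemma 3.** *Let $\mathbf B$ be Haar distributed on a support of size $s\to\infty$. With probability tending to one, $\kappa(\mathbf B)\le s^{-1/3}$ and*

$$\Psi(\mathbf B\boldsymbol\omega)^2\ge\begin{cases}|\boldsymbol\omega|^2/2,&|\boldsymbol\omega|\le s^{1/4},\\ c\min(|\boldsymbol\omega|^2,s),&|\boldsymbol\omega|\le e^{cs}.\end{cases}$$

*On this event, $D(\mathbf B)\ge e^{c's}$ for a constant $c'>0$.*

*Proof.* Write $\mathbf B=\mathbf\Gamma(\mathbf\Gamma^{\mathrm T}\mathbf\Gamma)^{-1/2}$, where $\mathbf\Gamma$ has independent $N(0,1/s)$ entries on the support. Then $\mathbf\Gamma^{\mathrm T}\mathbf\Gamma\to\mathbf I$ in probability, and the bound on $\kappa$ follows from normal tails. The first case now follows from (S.1).

For fixed $\boldsymbol\omega$, $\Psi(\mathbf\Gamma\boldsymbol\omega)^2$ is a sum of $s$ independent variables in $[0,1]$. Their means are

$$E[1-\exp\{-|\boldsymbol\omega|^2U_j^2/(2s)\}]\ge c\min(|\boldsymbol\omega|^2/s,1).$$

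By Chernoff's inequality, the sum falls below half its mean with probability at most $\exp\{-c_1\min(|\boldsymbol\omega|^2,s)\}$. Take a union bound over $\boldsymbol\omega\in\mathbb Z^d$ with $s^{1/4}/4\le|\boldsymbol\omega|\le4e^{cs}$, where $c<c_1/d$. The Lipschitz property extends the bound to the remaining $\boldsymbol\omega$. ∎

**Lemma 4.** *Let $r\le1/2$, and let $\mathcal G$ be a subset of the sphere. Suppose that for every $\boldsymbol\beta\in\mathcal G$ and every $\mathbf b$ on the sphere with $|\mathbf b-\boldsymbol\beta|\le r$, some regular model with index $\mathbf b$ has $n$-sample Kullback–Leibler divergence at most $s$ from the model $Y=\boldsymbol\beta^{\mathrm T}\mathbf x+\varepsilon$. Then, for a small absolute constant $c$, every estimate satisfies $\sigma\{\mathcal G\cap\mathcal S(\widehat{\boldsymbol\beta},cr)\}\to0$ as $s\to\infty$.*

*Proof.* Fix a cap of radius $r$ centered in $\mathcal G$. Points of this cap that are $4cr$ apart have loss above $2cr$ from each other. By Fano's inequality, at most $e^{2s}$ such points can lie in $\mathcal S$. Hence $e^{2s}$ caps of radius $4cr$ cover the part of $\mathcal S$ in this cap.

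Cover $\mathcal G$ by caps of radius $r$ centered at a maximal $r$-separated subset. The concentric caps of radius $r/2$ are disjoint. Comparing volumes bounds the required measure by $e^{2s}(Cc)^{s-1}$. ∎

### S2. Proof of Example 1

Let $g(z)=\mathrm{pr}(z+\varepsilon>1)$ and $Z=\boldsymbol\beta^{\mathrm T}\mathbf x$. As $Y$ is binary, $\mathbf\Lambda$ has rank one, with range spanned by $E\{\mathbf xg(Z)\}$. Taylor expansion in $X_j$ gives

$$E\{X_jg(Z)\}=\beta_jEg'(Z)+\tfrac12\beta_j^2E(X_1^3)Eg''(Z)+O(|\beta_j|^3).$$

Both $Eg'(Z)$ and $Eg''(Z)$ tend to their values under $N(0,1)$, which are nonzero. Also, $s\sum\beta_j^4\to3$ in probability, $\sum\beta_j^3=O_p(1/s)$ and $\sum\beta_j^6=O_p(s^{-2})$. The component orthogonal to $\boldsymbol\beta$ therefore has norm of exact order $s^{-1/2}$. ∎

### S3. Proof of Theorem 1

We may assume that $\varepsilon_n$ is below a small constant, since otherwise the bound is trivial. Write $\mathbf z=\mathbf B^{\mathrm T}\mathbf x$, $G=G_y$ and $\boldsymbol\alpha(y)=E\{\mathbf zG(\mathbf z)\}=\mathbf B^{\mathrm T}\mathbf m(y)$. All bounds below are uniform in $y$.

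**Step 1: the uncorrected curve.** Convolve $G$ with $N(\mathbf 0,\kappa_0\mathbf I)$ to obtain $G^\circ$. Then $|G-G^\circ|\le C\kappa_0^{1/2}$, and the second derivatives of $G^\circ$ are $O(\kappa_0^{-1/2})$. With $\mathbf B_j$ denoting the $j$th row of $\mathbf B$, expansion in $X_j$ gives

$$E\{X_jG^\circ(\mathbf z)\}=\mathbf B_jE\nabla G^\circ(\mathbf z)+O(|\mathbf B_j|^2\kappa_0^{-1/2}).$$

Since $\sum_j|\mathbf B_j|^4\le d\kappa_0^2$, we obtain

$$|\mathbf m(y)-\mathbf B\boldsymbol\alpha(y)|\le C\kappa_0^{1/2}.\tag{S.5}$$

By (A3), (S.5) and Hoeffding's inequality, $\int\boldsymbol\alpha\boldsymbol\alpha^{\mathrm T}d\lambda\succeq\mathbf I/(4L)$ with probability at least $1-Ce^{-s}$. We condition on this event.

**Step 2: stability of a CUME step.** Let $\widetilde{\boldsymbol\alpha}$ be uniformly within a small constant of $\boldsymbol\alpha$, and put

$$e^2=\int|\widehat{\mathbf m}-\mathbf B\widetilde{\boldsymbol\alpha}|_*^2\,d\lambda.$$

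View each curve as a matrix with rows in $L^2(\lambda)$. On the union of the selected and true supports, the thresholded curve is a best $s$-row approximation of $\widehat{\mathbf m}$. It is therefore within $2e$ of $\mathbf B\widetilde{\boldsymbol\alpha}$ in Frobenius norm, and its best rank-$d$ approximation is within $4e$. The $d$th singular value of $\mathbf B\widetilde{\boldsymbol\alpha}$ is at least $(9L)^{-1/2}$. Hence the output has loss at most

$$12L^{1/2}e.\tag{S.6}$$

In particular, (S.2), (S.5) and Markov's inequality give $\ell(\mathbf A_0,\mathbf B)\le C(\kappa_0^{1/2}+\varepsilon_n)$ with probability at least $1-e^{-s}$.

**Step 3: the mean of the corrected curve.** Fix $\epsilon_0>0$. Choose a real Schwartz function $w$ with compactly supported Fourier transform such that $\int|w\phi-1|\phi\le\epsilon_0$. One may take a smooth truncation of $1/\phi$, convolved with a sufficiently narrow version of $K$.

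Fix $\epsilon,\eta\in(0,1/4)$. Suppose that $\ell(\mathbf A,\mathbf B)\le r\le r_0$ and $N=4/(\epsilon r)\le D(\mathbf B)$. Subscripts on $O(\cdot)$ show the dependence of constants beyond $(d,L,M)$.

Rotate the basis $\mathbf B$, and the link with it, so that $\mathbf R=\mathbf B^{\mathrm T}\mathbf A$ is symmetric and positive definite. Then

$$\mathbf B=\mathbf A\mathbf R+\mathbf\Delta,\qquad\mathbf\Delta=\mathbf Q\mathbf B,\qquad\|\mathbf\Delta\|\le r,\qquad\|\mathbf R-\mathbf I\|\le r^2.$$

Put $\mathbf t=\mathbf A^{\mathrm T}\mathbf x$. Because $\|\mathbf A-\mathbf B\mathbf R\|\le r$, the first part of (2.2) has mean

$$\mathbf AE\{\mathbf tG(\mathbf z)\}=\mathbf A\{\mathbf R\boldsymbol\alpha+O(r)\}.\tag{S.7}$$

The second part lies in the range of $\mathbf Q$. Take a unit vector $\mathbf v$ in this range, so that $|\mathbf B^{\mathrm T}\mathbf v|\le r$. Put $\xi=\mathbf v^{\mathrm T}\mathbf x$, $f=E\widehat f$ and $g=E\,\mathbf v^{\mathrm T}\widehat{\mathbf g}$. We must evaluate

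$$\mathcal I=E[G(\mathbf z)w(\mathbf t)\{f(\mathbf t)\xi-g(\mathbf t)\}].$$

For small $r_0$, Lemma 2 and Fourier inversion give $\sup|f-\phi|\le2\eta$, $\sup|g|\le\eta$ and $\sup|\nabla f|\le C_\epsilon$.

Let $\bar G=G*K_{N/4}$. Then $|\bar G-G|\le C\epsilon r$, and both $\bar G$ and $\nabla\bar G$ are $O(1)$. Replacing $G$ by $\bar G$ changes $\mathcal I$ by $O_w(\epsilon r)$. The Fourier support of $\bar G$ has radius at most $N/2$, and those of $w$, $f$ and $g$ have radius at most $N/4$. Thus all products used below have Fourier support in $\{|\boldsymbol\omega|\le N\}$.

We split $\bar G(\mathbf z)$ into $\bar G(\mathbf R\mathbf t)$ and an increment.

*The term $\bar G(\mathbf R\mathbf t)$.* Put $F(\mathbf t)=\bar G(\mathbf R\mathbf t)w(\mathbf t)$. Its contribution is

$$\Big[E\{(Ff)(\mathbf t)\xi\}-\int Ffg\Big]-\Big[E\{(Fg)(\mathbf t)\}-\int Fgf\Big].$$

The transforms of $g$ and $f$ agree with $\Phi_1$ and $\Phi_0$ on $|\boldsymbol\omega|\le\Omega$, so only $\Omega\le|\boldsymbol\omega|\le N$ contributes. By (S.3), both brackets are $O_{w,\epsilon}(\Omega^{-2d})=O_{w,\epsilon}(r^2)$.

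*The increment.* With $\mathbf t_u=(\mathbf A\mathbf R+u\mathbf\Delta)^{\mathrm T}\mathbf x$, we have

$$\bar G(\mathbf z)-\bar G(\mathbf R\mathbf t)=\int_0^1\mathbf x^{\mathrm T}\mathbf\Delta\nabla\bar G(\mathbf t_u)\,du.$$

Dropping $g$ from its contribution costs $O_w(\eta r)$. Replacing $(wf)(\mathbf t)$ by $(wf)(\mathbf t_u)$ costs $O_{w,\epsilon}(r^2)$. Now apply (S.4) to the matrix $\mathbf A\mathbf R+u\mathbf\Delta$, with $\mathbf v'$ running through the columns of $\mathbf\Delta/r$. Since $wf\nabla\bar G$ has $L^1$ norm $O_w(1)$, what remains equals

$$\mathbf v^{\mathrm T}\mathbf\Delta\int wf\phi\,\nabla\bar G+O_w(\eta r)=\mathbf v^{\mathrm T}\mathbf\Delta\int\phi\,\nabla\bar G+O(\epsilon_0r)+O_w(\eta r).$$

Integration by parts gives $\int\phi\nabla\bar G=\int\mathbf tG(\mathbf t)\phi(\mathbf t)d\mathbf t+O(r)$. The last integral differs from $\boldsymbol\alpha$ by a quantity that tends to zero uniformly as $\kappa_0\to0$. This follows from (A2) and the Lindeberg theorem, which gives convergence of $\mathbf z$ to $N(\mathbf 0,\mathbf I)$ in the quadratic Wasserstein distance.

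Choose $\epsilon_0$, then $\epsilon$ and $\eta$, then $r_0$, and finally $\kappa_0$ small. This makes $|\mathcal I-\mathbf v^{\mathrm T}\mathbf\Delta\boldsymbol\alpha|/r$ as small as we wish. Add (S.7), and use $\mathbf A\mathbf R+\mathbf\Delta=\mathbf B$ and $\|\mathbf A-\mathbf B\|\le2r$. For some $\widetilde{\boldsymbol\alpha}=\boldsymbol\alpha+O(r)$, we obtain

$$|E\widehat{\mathbf m}_{\mathbf A}(y)-\mathbf B\widetilde{\boldsymbol\alpha}(y)|\le r/(48L^{1/2}).\tag{S.8}$$

**Step 4: the random error.** All choices in Step 3 are now fixed. By Fourier inversion and (S.2), the $L^q$ norm of $\sup|\widehat f-f|+\sup|\widehat{\mathbf g}-E\widehat{\mathbf g}|_*$ is at most $C\Omega^d(q/m)^{1/2}\le C$.

Given the first block, the summands of (2.2) have sub-Gaussian norm at most $C(1+\sup|\widehat f|+\sup|\widehat{\mathbf g}|_*)$ in sparse directions. By (S.2), the deviation of (2.2) from its conditional mean has $L^q$ norm $O\{(q/m)^{1/2}\}$.

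Up to a nonrandom term, the conditional mean is the average over the first block of $\mathbf a(\mathbf t_j)-b(\mathbf t_j)\mathbf Q\mathbf x_j$, where

$$\mathbf a(\mathbf t')=E\{G(\mathbf z)w(\mathbf t)K_\Omega(\mathbf t-\mathbf t')\mathbf Q\mathbf x\},\qquad b(\mathbf t')=E\{G(\mathbf z)w(\mathbf t)K_\Omega(\mathbf t-\mathbf t')\}.$$

The function $|K|$ has an integrable majorant with Fourier support in the unit ball. To obtain one, convolve $C(1+|\mathbf t|)^{-d-1}$ with a probability density having that Fourier support. Hence (S.3) gives $E\{|K_\Omega(\mathbf t-\mathbf t')|(1+\xi^2)\}\le C$, so $\mathbf a$ and $b$ are bounded.

A second use of (S.2), followed by Minkowski's and Markov's inequalities, shows that

$$\Big(\int|\widehat{\mathbf m}_{\mathbf A}-E\widehat{\mathbf m}_{\mathbf A}|_*^2\,d\lambda\Big)^{1/2}\le C(q/m)^{1/2}\le r/(48L^{1/2})\tag{S.9}$$

with probability at least $1-e^{-s}$, provided $C_1$ is large.

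**Step 5: iteration.** Step 2 gives $\ell(\mathbf A_0,\mathbf B)\le r_0$. Suppose that $\ell(\mathbf A_k,\mathbf B)\le r_k$ and $r_k\ge4/\{\epsilon D(\mathbf B)\}$. By (S.6), (S.8) and (S.9), the next output has loss at most $r_k/2$, and it is therefore accepted.

Let $k_1$ be the first stage at which the sample is exhausted or $r_k<4/\{\epsilon D(\mathbf B)\}$. Then $r_{k_1}\le C\{\varepsilon_n+1/D(\mathbf B)\}$, and $k_1\le Cs$ by (2.1). With probability at least $1-Cse^{-s}$, we thus have $\ell(\mathbf A_{k_1},\mathbf B)\le r_{k_1}$. The acceptance rule limits all later moves to a total of $4r_{k_1}$. ∎

### S4. Proofs of Theorem 2 and Corollary 1

We first check that regular models are admissible. Conditions (A2) and (A4) are immediate for large $L$. For (A3), let $Z'$ be an independent copy of $Z=\boldsymbol\beta^{\mathrm T}\mathbf x$. Since $Z$ is sub-Gaussian with variance one,

$$|\boldsymbol\beta^{\mathrm T}\mathbf m(y)|=\tfrac12E\{|Z-Z'|\,|G_y(Z)-G_y(Z')|\}\ge c\quad\text{for }|y|\le5.$$

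Also, $EY^2\le17$, so $\mathrm{pr}(|Y|\le5)\ge8/25$. Hence $\boldsymbol\beta^{\mathrm T}\mathbf\Lambda\boldsymbol\beta\ge c$.

**Proof of Theorem 2.** Take $\boldsymbol\beta^\circ$ on the first $\lfloor s/2\rfloor$ coordinates with the properties in Lemma 3. Put $\alpha=c_2/D$, where $c_2$ is small.

Let $\mathbf b$ be a unit vector whose restriction to these coordinates is $\vartheta(\boldsymbol\beta^\circ+\mathbf e)$, with $\vartheta\in[0.9,1.1]$ and $\max_j|e_j|\le2\alpha$. For $0\le\omega\le D$,

$$\Psi(\omega\mathbf b)\ge\Psi(\vartheta\omega\boldsymbol\beta^\circ)-3c_2\min(\omega,s^{1/2}).$$

By Lemma 3, the right side is at least $\omega/2$ for $\omega\le s^{1/4}/2$, and at least $c\min(\omega,s^{1/2})$ otherwise. Note that $\omega^2/4\ge10\log\omega$ for $\omega\ge10$. It follows that $D(\mathbf b)\ge D$, if the constant in $D\le e^{cs}$ is small. Both families below have this form, and satisfy $\kappa(\mathbf b)\le\kappa_0$ for large $s$.

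*The term $1/D$.* Let $\varpi$ be the step of the progression, and put $\delta=\min\{1,\varpi/(8M)\}$. Round $\boldsymbol\beta^\circ/\alpha$ to an integer vector $\mathbf k$. Let $\mathbf b_1$ and $\mathbf b_2$ be the normalizations of $\mathbf k+\delta\mathbf e_1$ and $\mathbf k+(3\delta/2)\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Then $\ell(\mathbf b_1,\mathbf b_2)\ge c/D$.

For a difference $\mathbf u$ of two design points, $\mathbf k^{\mathrm T}\mathbf u\in\varpi\mathbb Z$ and $\delta|u_1|\le\varpi/4$. Hence $\mathbf b_1^{\mathrm T}\mathbf u$ and $\mathbf b_2^{\mathrm T}\mathbf u$ either both vanish or have a ratio in $[1/2,2]$. Linear interpolation gives a function $h$, with slopes in $[1/2,2]$, such that $h(\mathbf b_2^{\mathrm T}\mathbf x)=\mathbf b_1^{\mathrm T}\mathbf x$ at every design point. Taking expectations shows that $|h(0)|\le2$. Two regular models with indices $\mathbf b_1$ and $\mathbf b_2$ therefore have the same law.

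*The term $\varepsilon_n$.* On the remaining coordinates, the sparse Varshamov–Gilbert bound provides $e^{cq}$ unit vectors $\mathbf v$ that have at most $s/2$ nonzero entries and are a constant distance apart. Use the identity link and $\mathbf b=(1-r^2)^{1/2}\boldsymbol\beta^\circ+r\mathbf v$, with $r=c_3\varepsilon_n$. The pairwise losses are at least $cr$, and the divergences are at most $2nr^2=2c_3^2q$. Fano's inequality completes the proof when $c_3$ is small. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 1 and Lemma 3. Part 2 follows from Lemma 4, with the identity link, $r=(s/n)^{1/2}$, and $\mathcal G$ equal to the whole sphere. ∎

### S5. Proof of Theorem 3

We keep only the $s$ active coordinates and put $P=\mu^{\otimes s}$. We use the standard bounds of the method of types (Csiszár and Körner (2011)):

- There are polynomially many types.
- A type $\nu$ contains $e^{sH(\nu)+o(s)}$ points.
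- Each such point has probability $\exp[-s\{H(\nu)+\mathrm{KL}(\nu\|\mu)\}]$. The expression in braces is linear in $\nu$.

#### S5.1. The lower bound

Let $\eta=\tau-R(a)>0$ and $r=e^{-\tau s}$. Call distinct points $\mathbf x,\mathbf x'\in\mathcal X^s$ *close* if $|\boldsymbol\beta^{\mathrm T}(\mathbf x-\mathbf x')|\le sr$. Under $\sigma$, a given pair is close with probability at most $Cs^{3/2}r$. We construct a set $\mathcal E$ of small mass that meets every close pair.

Fix a joint type $\pi_0$, and let $\pi$ be its symmetrization. By concavity, neither the joint entropy nor the entropy of the difference decreases on passing to $\pi$. At least one of the three terms in (2.3) is at most $\tau-\eta$, so one of the following cases holds.

*Case 1: $H_\pi(X-X')\le\tau-\eta$.* Pairs of type $\pi_0$ have at most $e^{s(\tau-\eta)}$ distinct differences. Except with probability $e^{-\eta s+o(s)}$, none of these pairs is close.

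*Case 2: $J_\pi\ge a-2\tau+2\eta$.* By convexity, one marginal of $\pi_0$ has at least this divergence from $\mu$. Put its whole type class into $\mathcal E$. The mass added is at most $e^{s(2\tau-a-2\eta)}$.

*Case 3: $a-J_\pi+H_\pi(X'\mid X)\le3\tau-3\eta$.* Put the less probable point of each close pair of type $\pi_0$ into $\mathcal E$. Its probability is at most the geometric mean of the two, which is $\exp[-s\{H_\pi(X)+J_\pi\}]$. The expected mass added is at most

$$\exp[s\{H_\pi(X'\mid X)-J_\pi-\tau\}+o(s)]\le e^{s(2\tau-a-3\eta)+o(s)}.$$

Sum over types and apply Markov's inequality. For $\boldsymbol\beta$ in a set $\mathcal G$ with $\sigma(\mathcal G)\to1$, the set $\mathcal E$ meets every close pair and $P(\mathcal E)\le e^{s(2\tau-a-\eta)}$.

Let $\boldsymbol\beta\in\mathcal G$ and $|\mathbf b-\boldsymbol\beta|\le r$. Every design point satisfies $|(\boldsymbol\beta-\mathbf b)^{\mathrm T}\mathbf x|\le r':=Ms^{1/2}r$. Outside $\mathcal E$, the values $\mathbf b^{\mathrm T}\mathbf x$ are therefore at least $sr-2r'$ apart.

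Let $h_0$ interpolate the values $(\boldsymbol\beta-\mathbf b)^{\mathrm T}\mathbf x$ linearly at these nodes, and be constant beyond the extreme nodes. Then $|h_0|\le r'$, and the slopes of $h_0$ are $O(s^{-1/2})$. Thus $h(z)=z+h_0(z)$ defines a regular model. Its divergence from $Y=\boldsymbol\beta^{\mathrm T}\mathbf x+\varepsilon$ is

$$\tfrac n2E\{h(\mathbf b^{\mathrm T}\mathbf x)-\boldsymbol\beta^{\mathrm T}\mathbf x\}^2\le2nr'^2P(\mathcal E)\to0.$$

Lemma 4 shows that the success set at radius $ce^{-\tau s}$ has vanishing measure. Since $\tau>R(a)$ is arbitrary, part 2 follows. ∎

#### S5.2. The upper bound

**Step 1: choice of a type.** Fix $0<\tau<R(a)$ and put $\rho=e^{-\tau s}$. For an exchangeable law $\pi$ with marginal $\nu$, write $J=J_\pi$ and $H_c=H_\pi(X'\mid X)$. There are $\eta>0$ and such a $\pi$, of full support, for which

$$H_\pi(X-X')>\tau+\eta,\qquad a-J>2\tau+\eta,\qquad a-J+H_c>3\tau+\eta,\tag{S.10}$$

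$$2(a-J)+H_c-H(\nu)>3\tau+\eta.\tag{S.11}$$

Indeed, (S.10) follows from (2.3) by continuity. If $a-J\ge H(\nu)$, then (S.11) follows from (S.10). Otherwise, replace $\pi$ by $\nu\otimes\nu$. Then $H_\pi(X-X')\ge H_c=H(\nu)>a-J$, and all four inequalities hold.

Let $\mathcal T$ be the set of pairs $(\mathbf x,\mathbf x')$ whose joint type is within $\delta$ of $\pi$ in every entry, where $\delta$ is small relative to $\eta$. Put $\Pi=\pi^{\otimes s}$, $\mathbf u=\mathbf x-\mathbf x'$ and $\bar{\mathbf x}=(\mathbf x+\mathbf x')/2$. Then $\Pi(\mathcal T)\ge1-e^{-cs}$.

Write $\approx$, $\lesssim$ and $\gtrsim$ for comparisons up to factors $e^{C\delta s+o(s)}$. For pairs in $\mathcal T$:

- Each pair has $\Pi$-probability $\approx e^{-s\{H(\nu)+H_c\}}$, and each difference has $\Pi$-probability $\approx e^{-sH_\pi(X-X')}$.
- There are $\lesssim e^{sH(\nu)}$ endpoints, each with $\lesssim e^{sH_c}$ partners.
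- Each endpoint has $P$-probability $\approx p_0:=e^{-s\{H(\nu)+J\}}$.

Write $\boldsymbol\beta=\boldsymbol\gamma/|\boldsymbol\gamma|$ with $\boldsymbol\gamma\sim N(\mathbf 0,\mathbf I/s)$, so that $|\boldsymbol\gamma|\to1$ in probability. For a nonzero difference $\mathbf u$, the density of $\boldsymbol\gamma^{\mathrm T}\mathbf u$ is at most $Cs^{1/2}$. At most $|\mathcal X-\mathcal X|$ differences are parallel to $\mathbf u$. If $\mathbf u'$ is not parallel to $\mathbf u$, their Gram determinant is bounded below, because their $2\times2$ minors take finitely many values. The joint density of $(\boldsymbol\gamma^{\mathrm T}\mathbf u,\boldsymbol\gamma^{\mathrm T}\mathbf u')$ is then at most $Cs$.

**Step 2: near ties point in every direction.** For a unit vector $\mathbf v\perp\boldsymbol\beta$, let $\mathcal P_{\mathbf v}$ be the set of pairs in $\mathcal T$ with

$$|\boldsymbol\beta^{\mathrm T}\mathbf x|\le\tfrac12,\quad|\boldsymbol\beta^{\mathrm T}\mathbf x'|\le\tfrac12,\quad\rho\le\boldsymbol\beta^{\mathrm T}\mathbf u\le4\rho,\quad\mathbf v^{\mathrm T}\mathbf u\le-1/s.$$

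We claim that, with $\sigma$-probability tending to one,

$$\Pi(\mathcal P_{\mathbf v})\ge\rho/s^2\quad\text{for every such }\mathbf v.\tag{S.12}$$

Let $F$ and $\chi$ be smooth probability densities supported in $[2,3]$ and $[-1/4,1/4]$, respectively. Put $F_\rho=\rho^{-1}F(\cdot/\rho)$, and define a measure $\Xi$ by

$$\Xi(\zeta)=E_\Pi\{I_{\mathcal T}\,F_\rho(\boldsymbol\gamma^{\mathrm T}\mathbf u)\,\chi(\boldsymbol\gamma^{\mathrm T}\bar{\mathbf x})\,\zeta\}.$$

With $\Omega=\log s$, split $F_\rho$ into $F^{\rm lo}=F_\rho*K_\Omega$ and $F^{\rm hi}=F_\rho-F^{\rm lo}$. Split $\Xi$ accordingly.

*High frequencies.* The Fourier transform of $F^{\rm hi}$ is bounded by one and vanishes on $[-\Omega,\Omega]$. Also, $\int|F^{\rm hi}|\le C$ and $\int|F^{\rm hi}|^2\le C/\rho$. Let $\zeta$ be one of the bounded functions $1$, $u_j$ and $u_ju_k$. Then $E_{\boldsymbol\gamma}\{\Xi^{\rm hi}(\zeta)^2\}$ is at most a constant times the $\Pi\otimes\Pi$ integral over $\mathcal T\times\mathcal T$ of

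$$\big|E_{\boldsymbol\gamma}\{F^{\rm hi}(\boldsymbol\gamma^{\mathrm T}\mathbf u_1)F^{\rm hi}(\boldsymbol\gamma^{\mathrm T}\mathbf u_2)\chi(\boldsymbol\gamma^{\mathrm T}\bar{\mathbf x}_1)\chi(\boldsymbol\gamma^{\mathrm T}\bar{\mathbf x}_2)\}\big|.\tag{S.13}$$

Since $\pi$ has full support, the Gram matrix of $(\mathbf u_1,\mathbf u_2,\bar{\mathbf x}_1,\bar{\mathbf x}_2)$ is at least $cs\mathbf I$, except with probability $e^{-cs}$. There are three cases.

- If this Gram bound holds, Fourier inversion bounds (S.13) by $Ce^{-c\Omega^2}$.
- If it fails but $\mathbf u_1$ and $\mathbf u_2$ are not parallel, the joint density bound gives $Cs$.
- If they are parallel, the Cauchy–Schwarz inequality gives $Cs^{1/2}/\rho$. This case has probability $\lesssim e^{-sH_\pi(X-X')}$.

By the first inequality in (S.10), the total is smaller than every power of $1/s$. Thus, with probability tending to one, $|\Xi^{\rm hi}(\zeta)|\le s^{-4}$ for all these $\zeta$. In particular, $|\Xi^{\rm hi}\{(\mathbf v^{\mathrm T}\mathbf u)^k\}|\le s^{-3}$ for $k=0,1,2$ and every unit $\mathbf v$.

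*Low frequencies.* We have $|F^{\rm lo}|\le C\Omega$ and $|F^{\rm lo}-K_\Omega|\le C\rho\Omega^2$. Up to an exponentially small error, $\Xi^{\rm lo}\{(\mathbf v^{\mathrm T}\mathbf u)^k\}$ therefore equals

$$E_\Pi\{K_\Omega(\boldsymbol\gamma^{\mathrm T}\mathbf u)\chi(\boldsymbol\gamma^{\mathrm T}\bar{\mathbf x})(\mathbf v^{\mathrm T}\mathbf u)^k\}.\tag{S.14}$$

For $k=1$ this vanishes, because $K$ is even and $\pi$ is exchangeable.

For $k=0,2$, use Fourier inversion and Lemma 1, after centering $\bar{\mathbf x}$. The three linear forms may be replaced by normal variables at a cost of $C\Omega^6\max_j|\gamma_j|=o_p(s^{-1/3})$, uniformly in $\mathbf v$. These normal variables are independent, by exchangeability and $\mathbf v\perp\boldsymbol\gamma$. Their variances are bounded above and away from zero. Only $\boldsymbol\gamma^{\mathrm T}\bar{\mathbf x}$ has a nonzero mean, which is a fixed multiple of $\sum_j\gamma_j\sim N(0,1)$. The normal version of (S.14) thus lies between $c\exp\{-C(\sum_j\gamma_j)^2\}$ and $C$.

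Put $\xi=\mathbf v^{\mathrm T}\mathbf u$. We have shown that, with probability tending to one and for all unit $\mathbf v\perp\boldsymbol\beta$,

$$\Xi(1)\le C,\qquad|\Xi(\xi)|\le s^{-2},\qquad\Xi(\xi^2)\ge1/\log s.$$

Since $|\xi|\le Cs^{1/2}$, the negative part of $\xi$ has $\Xi$-integral at least $c/(s^{1/2}\log s)$. Values in $(-1/s,0)$ contribute at most $C/s$. Hence $\Xi(\xi\le-1/s)\ge c/(s\log s)$. When $|\boldsymbol\gamma|$ is near one, every pair counted here belongs to $\mathcal P_{\mathbf v}$. As $F_\rho\chi\le C/\rho$, this proves (S.12).

**Step 3: many disjoint near ties in the sample.** Put $\Delta=e^{s(H_c-\tau)}$. By (S.12), $|\mathcal P_{\mathbf v}|\gtrsim e^{sH(\nu)}\Delta$.

Let $\deg(\mathbf x)$ count the partners of $\mathbf x$ in $\mathcal T$ with $|\boldsymbol\beta^{\mathrm T}\mathbf u|\le4\rho$. Apply the density bounds of Step 1 separately to parallel and nonparallel differences. By Markov's inequality, with $\sigma$-probability tending to one,

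$$\sum_{\mathbf x}\deg(\mathbf x)^2\lesssim e^{sH(\nu)}(\Delta+\Delta^2).\tag{S.15}$$

Fix $\boldsymbol\beta$ satisfying (S.12) and (S.15). Divide the sample into $s^3$ groups of size $m=\lfloor n/s^3\rfloor$. Within one group, join $i$ to $j$ if $(\mathbf x_i,\mathbf x_j)\in\mathcal P_{\mathbf v}$. At most one orientation of a pair can occur.

Let $N_1$ count the edges, and let $N_2$ count the ordered pairs of distinct edges with a common vertex. Their means satisfy

$$e_1\gtrsim m^2p_0^2e^{sH(\nu)}\Delta,\qquad e_2\lesssim m^3p_0^3e^{sH(\nu)}(\Delta+\Delta^2).$$

Consequently,

$$e_1\gtrsim e^{s\{2(a-J)+H_c-H(\nu)-\tau\}},\qquad e_1^2/e_2\gtrsim e^{s(a-J)}\min(1,\Delta).$$

By (S.10) and (S.11), both quantities exceed $e^{s(2\tau+3\eta/4)}$ when $\delta$ is small and $s$ is large.

Since $\mathrm{var}(N_1)\le e_1+e_2$, the event $\{N_1\ge e_1/2,\ N_2\le4e_2\}$ has probability at least $1/2$. Turán's theorem states that a graph with $N$ vertices and average degree $\bar d$ has an independent set of size at least $N/(1+\bar d)$. Applied to the line graph on this event, it gives a matching of size at least

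$$N_1^2/(N_1+N_2)\ge\rho^{-2}e^{\eta s/2}.\tag{S.16}$$

The probability that all groups fail is at most $2^{-s^3}$. As $\mathbf v$ varies, the sets $\mathcal P_{\mathbf v}$ are cut by halfspaces from a fixed set of at most $|\mathcal X|^{2s}$ pairs, so there are at most $e^{Cs^2}$ of them. With probability tending to one, the sample therefore contains a matching of the size in (S.16) for every $\mathbf v$.

**Step 4: the estimate.** Outside a set of vanishing $\sigma$-measure, Lemma 3 applies and $\min_j|\beta_j|\ge s^{-2}$. Theorem 1 and the condition on $p$ give $\ell(\widehat{\mathbf B},\boldsymbol\beta)=o_p(s^{-2})$. Hence, with probability tending to one, $\widehat{\mathbf B}$ has the true support and $\boldsymbol\beta\in\mathcal U$. Every observation used in (2.4) then satisfies $|\boldsymbol\beta^{\mathrm T}\mathbf x_i|\le1$.

Condition on the covariates. As $\mathbf b$ and $\mathbf b'$ range over all vectors on the true support, each graph (2.4) is determined by $O(n^2)$ linear inequalities in $2s+1$ variables. There are therefore at most $(Cn^2)^{2s+1}$ graphs. By Hoeffding's inequality, with probability tending to one, every statistic $T$ is within $C(s\log n)^{1/2}=O(s)$ of its conditional mean.

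By (A4), $T(\boldsymbol\beta,\mathbf b',\rho')$ has a nonpositive conditional mean for all $\mathbf b'\in\mathcal U$ and $\rho'>0$. The definition of $\widetilde{\boldsymbol\beta}$ thus gives $T(\widetilde{\boldsymbol\beta},\boldsymbol\beta,\rho)\le Cs$. Again by (A4), for every $\mathbf b$ the conditional mean of $T(\mathbf b,\boldsymbol\beta,\rho)$ is at least $\rho|\mathcal M|^{1/2}/L$. The maximum matching for $(\widetilde{\boldsymbol\beta},\boldsymbol\beta,\rho)$ therefore satisfies

$$|\mathcal M|\le Cs^2\rho^{-2}.\tag{S.17}$$

Write $\widetilde{\boldsymbol\beta}=\vartheta\boldsymbol\beta+l\mathbf v$, where $\mathbf v\perp\boldsymbol\beta$ is a unit vector and $l=\ell(\widetilde{\boldsymbol\beta},\boldsymbol\beta)$. Suppose that $l\ge4s\rho$. Then every pair in $\mathcal P_{\mathbf v}$ has $\widetilde{\boldsymbol\beta}^{\mathrm T}\mathbf u\le4\rho-l/s\le0$, and so satisfies (2.4). The matching in (S.16) then contradicts (S.17).

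Hence $l<4se^{-\tau s}$ with probability tending to one. This holds uniformly over links, and over $\boldsymbol\beta$ outside a set of vanishing $\sigma$-measure. Since $\tau<R(a)$ is arbitrary, part 1 follows. ∎
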